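# Sample reuse decouples feasibility from stationarity in nonconvex optimization with few expectation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much data is needed to solve a nonconvex problem with $m$ expectation constraints to stationarity $\epsilon$ and constraint violation $\delta\le\epsilon$. We work under standard boundedness, variance and mean-squared smoothness assumptions and a nonsingularity condition. We give a two-phase algorithm, GaM, that needs $\tilde{\mathcal O}(\epsilon^{-3}+\delta^{-2}+m\epsilon^{-3/2}\delta^{-1})$ samples, whatever the number of variables. For polylogarithmic $m$ this is $\tilde{\mathcal O}(\epsilon^{-3}+\delta^{-2})$, which is optimal up to logarithms when $\delta\le\epsilon^{3/2}$. In particular, $I$ samples then give stationarity $\tilde{\mathcal O}(I^{-1/3})$ and violation $\tilde{\mathcal O}(I^{-1/2})$ at the same point. GaM evaluates its samples at exponentially many points. A variant with polynomially many evaluations needs $\tilde{\mathcal O}(\epsilon^{-3}+m^{3/2}\epsilon^{-1/2}\delta^{-2})$ samples. Reuse is essential: for $\epsilon^2\le\delta\le c_0\epsilon$, with $c_0$ a constant, and $\mathcal O(\log(1/\epsilon))$ constraints, every method needs $\Omega(\epsilon^{-1}\delta^{-2})$ evaluations in the worst case.

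**Keywords:** Nonconvex optimization, expectation constraints, sample complexity, sample reuse, lower bounds

**MSC codes:** 90C26, 90C15, 90C30, 90C60

## 1 Introduction

We study the problem

$$
\min_{x\in X}\ f_0(x):=f(x)+h(x)\quad\text{s.t.}\quad \mathbf c(x)=\mathbf 0,\qquad f(x)=\mathbb E[F(x;\xi)],\quad \mathbf c(x)=\mathbb E[\mathbf C(x;\xi)]. \tag{1.1}
$$

The set $X\subseteq\mathbb R^n$ is closed and convex, and $h:\mathbb R^n\to\mathbb R$ is convex. The maps $F(\cdot;\xi):\mathbb R^n\to\mathbb R$ and $\mathbf C(\cdot;\xi):\mathbb R^n\to\mathbb R^m$ are continuously differentiable and may be nonconvex. Inequalities are included through slack variables. In Neyman–Pearson classification and fair learning, $n$ is large, $m$ is small, and the constraints express requirements that should hold accurately. A sample is a data record, which is costly to collect but can be evaluated many times. We ask how many samples are needed to reach stationarity $\epsilon$ and violation $\delta$, with no dependence on $n$.

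Most existing bounds concern $\delta=\epsilon$. Without constraints, recursive variance reduction [12, 21] uses $\mathcal O(\epsilon^{-3})$ stochastic gradients under mean-squared smoothness, which Arjevani et al. [3] prove optimal. Lu et al. [18] obtain $\tilde{\mathcal O}(\epsilon^{-3})$ with deterministic constraints. For expectation constraints under a nonsingularity condition, Li et al. [16] and Alacaoglu and Wright [1] obtain $\tilde{\mathcal O}(\epsilon^{-5})$. Our starting point is the two-phase method TStoM of Cui, Wang and Xiao [9]. With $I$ samples, its stationarity residual, its violation and the error of its moving-average constraint estimate are all $\mathcal O(I^{-1/5})$. Cui et al. [8] recently reached $\mathcal O(\epsilon^{-3})$ when $X=\mathbb R^n$, $h=0$, the Hessians are Lipschitz and a strong linear independence condition holds.

Tighter feasibility is also standard. The pairing $\delta=\epsilon^2$ is used for stochastic sequential quadratic programming [10], and it yields prox-linear stationarity for convex-composite problems. For the latter, Tran-Dinh et al. [23] and Zhang and Xiao [24] use $\mathcal O(\epsilon^{-3})$ Jacobian samples but $\mathcal O(\epsilon^{-5})$ value samples. The constrained methods in [17, 22] use $\mathcal O(\epsilon^{-6})$ value samples for their respective criteria. In general feasibility cannot be repaired at the end, because a small correction may change $\partial h$ or the normal cone and destroy stationarity. The natural remedy is to measure $\mathbf c$ to accuracy $\delta$ along the whole path. A path of length $\epsilon^{-1}$ then costs about $\epsilon^{-1}\delta^{-2}$ samples.

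All these methods discard a sample after a few evaluations. Foster et al. [14] distinguish the number of samples from the number of evaluations for convex unconstrained problems, and Chen et al. [7] allow stored samples to be revisited in lower bounds for second-order stationarity. We show that for (1.1) the distinction changes the exponent.

### 1.1 Contributions

Under Assumptions 1.1–1.3 below, we prove that the costs of stationarity and feasibility multiply when evaluations are counted, but only add when samples are counted and $m$ is small. Our guess-and-measure algorithm GaM uses $\tilde{\mathcal O}(\epsilon^{-3}+\delta^{-2}+m\epsilon^{-3/2}\delta^{-1})$ samples, at exponential computational cost. A variant with polynomially many evaluations obtains part of the saving. For a suitable $m=\mathcal O(\log(1/\epsilon))$ and $\epsilon^2\le\delta\le c_0\epsilon$, the results are as follows.

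| Quantity | General $\delta$ | $\delta=\epsilon^2$ | Source |
|---|---|---|---|
| Evaluations | $\tilde\Theta(\epsilon^{-1}\delta^{-2})$ | $\tilde\Theta(\epsilon^{-5})$ | Theorem 5.1, Remark 4.1 |
| Samples, polynomially many evaluations | $\tilde{\mathcal O}(\epsilon^{-3}+\epsilon^{-1/2}\delta^{-2})$ | $\tilde{\mathcal O}(\epsilon^{-9/2})$ | Theorem 4.2 |
| Samples, unlimited evaluations | $\tilde{\mathcal O}(\epsilon^{-3}+\delta^{-2})$ | $\tilde\Theta(\epsilon^{-4})$ | Theorem 4.1, Proposition 5.1 |

Thus, for such $m$ and $\delta\le\epsilon^{3/2}$, solving (1.1) takes no more data, up to logarithms, than measuring $\mathbf c$ to accuracy $\delta$ at one given point. We also reduce the $\mathcal O(\epsilon^{-5})$ sample bound of [23, 24] to $\tilde{\mathcal O}(\epsilon^{-4})$ when the inner map is bounded and $m\le\epsilon^{-1/2}$, again at exponential computational cost.

### 1.2 Notation and preliminaries

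We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ for the spectral norm. The columns of $\nabla\mathbf c$ are the constraint gradients. We use $\mathbf d$ for the distance between sets, $\mathcal N_X$ for the normal cone, and $[k]=\{1,\dots,k\}$. The notation $\mathcal O$ hides dependence on the constants $L,\nu$ below, and $\tilde{\mathcal O}$ also hides powers of $\log(2m/\delta)$. Throughout, $0<\delta\le\epsilon\le1$.

A method knows $X$, $h$, $L$, $\nu$ and a starting point $x^1\in X$. Let $\xi^1,\xi^2,\dots$ be i.i.d. samples. An *evaluation* chooses $x\in X$ and an index $i$, and returns $F,\nabla F,\mathbf C,\nabla\mathbf C$ at $(x;\xi^i)$. The number of *samples* is the number of distinct indices used. A *visit* is a maximal block of consecutive evaluations with the same index.

DEFINITION **1.1.** *A point $x\in X$ is an $(\epsilon,\delta)$-KKT point of (1.1) if, for some $\lambda\in\mathbb R^m$,*

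$$
\mathbf d(\nabla f(x)+\partial h(x)-\nabla\mathbf c(x)\lambda,\,-\mathcal N_X(x))\le\epsilon\quad\text{and}\quad\|\mathbf c(x)\|\le\delta. \tag{1.2}
$$

*A random point is a stochastic $(\epsilon,\delta)$-KKT point if both bounds hold in expectation for some random $\lambda$.*

Fix $L\ge1$ and $\nu\in(0,1]$.

**Assumption 1.1.** *We have $f_0(x^1)-\inf_Xf_0\le L$. For $x\in X$ and $s\in\partial h(x)$, each of $\|\mathbf c(x)\|$, $\|\nabla f(x)\|$, $\|\nabla\mathbf c(x)\|_{\rm op}$ and $\|s\|$ is at most $L$.*

**Assumption 1.2.** *The maps $\nabla F$ and $\nabla\mathbf C$ are unbiased for $\nabla f$ and $\nabla\mathbf c$. For $H\in\{\nabla F,\nabla\mathbf C,\mathbf C\}$ and $x,x'\in X$,*

$$
\mathbb E\|H(x;\xi)-\mathbb EH(x;\xi)\|^2\le L^2,\qquad \mathbb E\|H(x;\xi)-H(x';\xi)\|^2\le L^2\|x-x'\|^2 .
$$

**Assumption 1.3.** *For $x\in X$, $\ \nu\|\mathbf c(x)\|\le\mathbf d(\nabla\mathbf c(x)\mathbf c(x),-\mathcal N_X(x))$.*

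These are the conditions of [9, Theorem 4.2], with the constants merged and the almost sure bound on $\mathbf C$ weakened to a bound on $\mathbf c$. They imply that $\nabla f$ and $\nabla\mathbf c$ are $L$-Lipschitz on $X$.

### 1.3 Outline

Section 2 describes GaM, and section 3 analyzes its components. Section 4 proves the sample complexity bounds. Section 5 proves the lower bounds, and section 6 concludes.

## 2 A guess-and-measure algorithm for (1.1)

A Jacobian estimate with error $\epsilon$ predicts $\mathbf c$ to accuracy $\delta$ over a distance $\delta/\epsilon$. A path of unit length therefore needs only about $\epsilon/\delta$ accurate constraint values. Phase I of GaM tries all possible values instead of measuring them, and keeps a path along which a penalty function decreases. Checking that decrease requires only accuracy $\epsilon$. Once no guess gives a decrease, the correct values cannot give one either, so they must lead to a KKT point. Phase II then measures them, along one path of length at most one.

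Let $\rho=5L/\nu$ and $P(x)=f_0(x)+\rho\|\mathbf c(x)\|$. Assumption 1.1 gives $P(x^1)-\inf_XP\le2\rho L$. Put $\epsilon_0=\epsilon/(64\rho)$. Let $q$ and $K$ be the least powers of two with $q\ge\epsilon/\delta$ and $K\ge\max\{q,L/\epsilon_0\}$, and set

$$
\delta_0=\frac{\epsilon_0}{q},\qquad \Delta=\frac{\epsilon}{16},\qquad T=\Big\lceil\frac{\rho L}{\Delta}\Big\rceil+1,\qquad J=\lceil\ln(30TK)\rceil . \tag{2.1}
$$

Note that $\delta/(128\rho)<\delta_0\le\delta/(64\rho)$.

**Estimation.** We combine the recursion of [12, 21] with the median device of [20]. The estimator $\mathrm{Est}(H,\alpha,p)$ receives points $u^0,\dots,u^{p-1}\in X$ one at a time, with $\|u^k-u^{k-1}\|\le1/p$. Let $B=\lceil2(24L/\alpha)^2\rceil$. It maintains $J$ copies of

$$
V^0=\operatorname{avg}H(u^0;\xi),\qquad V^k=V^{k-1}+\operatorname{avg}\,[H(u^k;\xi)-H(u^{k-1};\xi)] . \tag{2.2}
$$

Each copy averages over $B$ new samples at $k=0$ and over $\lceil B/p\rceil$ new samples at each later step. At step $k$ the estimator returns the copy at the center of the smallest ball that is centered at a copy and contains more than half of the copies. It uses at most $J(2B+p)$ samples.

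**Runs.** A run applies trust-region steps to the linearized exact penalty, as in [6].

**Algorithm 2.1** $\mathrm{Run}(x,\omega,a)$

**Input:** $z^0=x$; the samples $\omega$ for $\mathrm{Est}(\nabla F,\epsilon_0,K)$ and $\mathrm{Est}(\nabla\mathbf C,\epsilon_0,K)$; vectors $a=(a_0,\dots,a_{q-1})$ in $\mathbb R^m$.

**for** $k=0,\dots,K-1$ **do**

1. Compute the estimates $g^k$ of $\nabla f(z^k)$ and $D^k$ of $\nabla\mathbf c(z^k)$.
2. If $k=iK/q$ for an integer $i$, set $y^k=a_i$. Otherwise set $y^k=\tilde y^k$.
3. Let $\ell_k(z)=\langle g^k,z-z^k\rangle+h(z)+\rho\|y^k+(D^k)^{\mathsf T}(z-z^k)\|$. Among the minimizers of $\ell_k$ over $\{z\in X:\|z-z^k\|\le1/K\}$, let $z^{k+1}$ be the one nearest to $z^k$.
4. Set $\tilde y^{k+1}=y^k+(D^k)^{\mathsf T}(z^{k+1}-z^k)$.
5. If $\ell_k(z^k)-\ell_k(z^{k+1})\le\epsilon/(2K)$, **halt**.

**Output:** the last point computed.

With ties broken by a fixed rule, the output is a function of $(x,\omega,a)$. It lies within distance one of $x$. We call a run *accurate* if, at all steps performed,

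$$
\|g^k-\nabla f(z^k)\|\le\epsilon_0,\qquad\|D^k-\nabla\mathbf c(z^k)\|\le\epsilon_0,\qquad\|a_i-\mathbf c(z^{iK/q})\|\le\delta_0 .
$$

Let $\mathcal Y$ be a $(\delta_0/2)$-net of the ball of radius $L+1$ in $\mathbb R^m$, with $|\mathcal Y|\le(1+4(L+1)/\delta_0)^m$. In a *measured run*, the $a_i$ are produced when needed: we apply $\mathrm{Est}(\mathbf C,\delta_0/2,q)$ to the points $z^{iK/q}$, using separate samples $\theta$, and round to the nearest point of $\mathcal Y$.

**Selection.** A *pool* consists of $N$ i.i.d. groups of samples $Z_1,\dots,Z_N$. In each round we are given finitely many options $a$, each with a *test* $\phi_a$ that maps a group to $[0,1]$. We select an option by the exponential mechanism [19]:

$$
\mathbb P(\hat a=a)\ \propto\ \exp\Big(\eta\sum_{i=1}^N\phi_a(Z_i)\Big). \tag{2.3}
$$

For at most $R$ rounds, at most $A$ options per round and failure probability $\beta$, we take

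$$
\eta=\frac{\beta}{8\sqrt R},\qquad N=\Big\lceil\frac{8(1+\ln(RA))}{\beta\eta}\Big\rceil . \tag{2.4}
$$

The same pool serves all rounds. Randomizing answers so that data can be reused is due to Dwork et al. [11] and Bassily et al. [4], and the use of groups follows Feldman and Steinke [13]. Enumerating unknown inputs and then selecting among the outputs has a counterpart in learning theory [2, 15].

In GaM each group has $b=\lceil90\rho^2L^2/\Delta^2\rceil$ samples. Let $\hat P(x;Z)$ be $P(x)$ with $f$ and $\mathbf c$ replaced by their averages over the group $Z$.

**Algorithm 2.2** Guess-and-Measure (GaM)

Draw one pool according to (2.4), with $R=T$, $A=|\mathcal Y|^q+1$ and $\beta=1/10$.

*Phase I.* **for** $t=1,\dots,T$ **do**

1. Draw new samples $\omega^t$. For every $a\in\mathcal Y^q$ compute $x_a=\mathrm{Run}(x^t,\omega^t,a)$.
2. Let $\phi_a(Z)=\mathbf 1\{\hat P(x^t;Z)-\hat P(x_a;Z)\ge3\Delta\}$. Add an option $\bot$ with $\phi_\bot\equiv1/2$.
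3. Select $\hat a$ by (2.3). If $\hat a=\bot$, go to Phase II. Otherwise set $x^{t+1}=x_{\hat a}$.

If $\bot$ is never selected, return $x^1$.

*Phase II.* Draw $\theta$ and return the output of the measured run from $x^t$ with the same $\omega^t$.

## 3 Auxiliary lemmas

LEMMA **3.1.** *Under Assumptions 1.1–1.3, let $z$ be the output of an accurate run from $x$. If the run does not halt, then $P(z)\le P(x)-4\Delta$. If it halts, then $z$ is an $(\epsilon,\delta)$-KKT point with a multiplier $\|\lambda\|\le\rho$.*

*Proof.* Put $d^k=z^{k+1}-z^k$. Since $\|d^k\|\le1/K$ and $L/K\le\epsilon_0$,

$$
|f(z^{k+1})-f(z^k)-\langle g^k,d^k\rangle|\le\frac{2\epsilon_0}K,\qquad\|\mathbf c(z^{k+1})-\mathbf c(z^k)-(D^k)^{\mathsf T}d^k\|\le\frac{2\epsilon_0}K. \tag{3.1}
$$

The vector $y^k$ is reset every $K/q$ steps, so

$$
\|\tilde y^{k+1}-\mathbf c(z^{k+1})\|\le\delta_0+2\epsilon_0/q=3\delta_0 . \tag{3.2}
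$$

If step $k$ does not halt, (3.1) gives

$$
f_0(z^{k+1})+\rho\|\tilde y^{k+1}\|\le f_0(z^k)+\rho\|y^k\|-(\epsilon/2-2\epsilon_0)/K .
$$

Sum this over the $K/q$ steps that follow a reset. Replacing the first and last constraint estimates by true values costs at most $4\rho\delta_0$. Summing over the $q$ blocks yields

$$
P(z)-P(x)\le-\epsilon/2+2\epsilon_0+4\rho\epsilon_0\le-\epsilon/4=-4\Delta .
$$

Now suppose that step $k$ halts, so $z=z^{k+1}$. The center of the trust region belongs to $X$, so the subdifferential sum rule applies. There are $s\in\partial h(z)$, $w\in\partial\|\cdot\|(\tilde y^{k+1})$, $n_X\in\mathcal N_X(z)$ and $\mu\ge0$ with

$$
g^k+s+\rho D^kw+n_X=-\mu d^k,
$$

where $\mu=0$ unless $\|d^k\|=1/K$. Convexity gives $\mu\|d^k\|^2\le\ell_k(z^k)-\ell_k(z)\le\epsilon/(2K)$, hence $\mu\|d^k\|\le\epsilon/2$. The estimates $g^k$ and $D^k$ are within $2\epsilon_0$ of the derivatives at $z$. Therefore

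$$
\|\nabla f(z)+s+\rho\nabla\mathbf c(z)w+n_X\|\le\epsilon/2+2(1+\rho)\epsilon_0\le\epsilon . \tag{3.3}
$$

This is the first bound in (1.2), with $\lambda=-\rho w$.

Assume that $\|\mathbf c(z)\|>\delta$, and let $\bar w=\mathbf c(z)/\|\mathbf c(z)\|$. By (3.2), $\tilde y^{k+1}\neq\mathbf 0$. Thus $w=\tilde y^{k+1}/\|\tilde y^{k+1}\|$ and $\|w-\bar w\|\le6\delta_0/\delta\le1/\rho$. Assumptions 1.1 and 1.3 and (3.3) give

$$
5L=\rho\nu\le\|\rho\nabla\mathbf c(z)\bar w+n_X\|\le\epsilon+2L+L\le4L,
$$

a contradiction. □

LEMMA **3.2.** *Under Assumption 1.2, let the points given to $\mathrm{Est}(H,\alpha,p)$ be chosen adaptively. Suppose that the samples of step $k$ are independent of $u^k$ and of all earlier information. Then all $p$ outputs have error at most $\alpha$ with probability at least $1-pe^{-J}$.*

*Proof.* Let $e_j^k$ be the error of copy $j$ at step $k$, with $e_j^{-1}=0$, and let $\sigma=\alpha/24$. Given the past, the increments $e_j^k-e_j^{k-1}$ are centered and independent across $j$. Their second moments are at most $v_0=L^2/B$ for $k=0$ and $v_k=L^2/(Bp)$ for $k\ge1$. Hence $\sum_kv_k\le\sigma^2$. For $\Pi_k=\prod_{j=1}^J(1+\|e_j^k\|^2/\sigma^2)$,

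$$
\mathbb E[\Pi_k\mid\text{past}]\le\prod_{j=1}^J\Big(1+\frac{\|e_j^{k-1}\|^2+v_k}{\sigma^2}\Big)\le\Pi_{k-1}e^{Jv_k/\sigma^2},
$$

so $\mathbb E\Pi_k\le e^J$. If at least half of the errors exceed $8\sigma$, then $\Pi_k\ge65^{J/2}\ge e^{2J}$. By Markov's inequality this has probability at most $e^{-J}$.

Otherwise, more than half of the copies have error at most $8\sigma$, and they are within $16\sigma$ of each other. The selected ball then has radius at most $16\sigma$ and contains one of them. Its center has error at most $24\sigma=\alpha$. A union bound over $k$ finishes the proof. □

For a test $\phi$, let $\bar\phi$ be its mean on an independent group. The next lemma is a version of the stability argument of [4]. We include its proof for completeness.

LEMMA **3.3.** *Suppose that the tests in each round are determined by earlier selections and by randomness independent of the pool. With the parameters (2.4), with probability at least $1-\beta$ every round satisfies $\bar\phi_{\hat a}\ge\max_a\bar\phi_a-1/4$.*

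*Proof.* Condition on the outside randomness. Replacing one group changes each sum in (2.3) by some $U(a)\in[-1,1]$. Given the earlier selections, the Kullback–Leibler divergence between the two selection laws is

$$
\ln\mathbb E\,e^{\eta(U(\hat a)-\mathbb EU(\hat a))}\le\eta^2/2,
$$

by Hoeffding's lemma. By the chain rule and Pinsker's inequality, the laws of the whole sequence of selections differ by at most $\eta\sqrt R/2$ in total variation.

Let $\mathcal B$ be the event that some round violates the claim. On $\mathcal B$, let $\psi=\phi_{\hat a}-\phi_{a^*}$ for the first such round, where $a^*$ maximizes $\bar\phi_a$. Off $\mathcal B$, let $\psi=0$. The function $\psi$ is determined by the selections and takes values in $[-1,1]$.

Rerun the procedure with $Z_i$ replaced by an independent copy. The resulting function has the same law as $\psi$ and is independent of $Z_i$. Hence

$$
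\mathbb E\psi(Z_i)\le\mathbb E\bar\psi+\eta\sqrt R\le-\mathbb P(\mathcal B)/4+\beta/8 .
$$

In any round, the selected sum falls below the largest sum by more than $u$ with probability at most $Ae^{-\eta u}$. The largest shortfall over all rounds therefore has mean at most $(1+\ln(RA))/\eta$. It follows that $N^{-1}\sum_i\mathbb E\psi(Z_i)\ge-\beta/8$. The two bounds give $\mathbb P(\mathcal B)\le\beta$. □

LEMMA **3.4.** *Under Assumption 1.2, the tests of GaM satisfy $\bar\phi_a\ge9/10$ if $P(x^t)-P(x_a)\ge4\Delta$, and $\bar\phi_a\le1/10$ if $P(x^t)-P(x_a)<2\Delta$.*

*Proof.* Integrating $\nabla F-\nabla f$ along the segment from $x^t$ to $x_a$ shows that $F(x^t;\xi)-F(x_a;\xi)$ has variance at most $L^2\|x^t-x_a\|^2\le L^2$. On an independent group, $\hat P(x^t;Z)-\hat P(x_a;Z)$ thus estimates $P(x^t)-P(x_a)$ with root-mean-square error at most $(1+2\rho)L/\sqrt b\le\Delta/\sqrt{10}$. The error exceeds $\Delta$ with probability at most $1/10$. □

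## 4 Sample complexity analysis

### 4.1 Towards an additive sample complexity

THEOREM **4.1.** *Suppose that Assumptions 1.1–1.3 hold. With probability at least $4/5$, GaM returns an $(\epsilon,\delta)$-KKT point with a multiplier $\|\lambda\|\le\rho$. It uses*

$$
\mathcal O\Big(\big(\epsilon^{-3}+\delta^{-2}+m\,\epsilon^{-3/2}\delta^{-1}\big)\log\frac2\delta\Big) \tag{4.1}
$$

*samples and $\exp(\mathcal O(m\epsilon\delta^{-1}\log(2/\delta)))$ evaluations.*

*Proof.* For the analysis, draw $\theta$ at the start. In every round $t$ that is reached, consider the measured run from $x^t$ with samples $(\omega^t,\theta)$. These runs do not affect Phase I.

Both $x^t$ and the event that round $t$ is reached are independent of $(\omega^t,\theta)$. We may therefore apply Lemma 3.2 to the three estimators, keeping the point fixed after a halt. The probability that some of these runs is inaccurate is at most $T(2K+q)e^{-J}\le1/10$.

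The tests of round $t$ are determined by $\omega^1,\dots,\omega^t$ and the earlier selections. So the conclusion of Lemma 3.3 fails with probability at most $1/10$. Assume from now on that neither failure occurs.

If $\hat a\ne\bot$, then $\bar\phi_{\hat a}\ge1/2-1/4>1/10$. Lemma 3.4 gives $P(x^{t+1})\le P(x^t)-2\Delta$. This can happen at most $\rho L/\Delta<T$ times, so $\bot$ is selected in some round $t$.

In that round, $\bar\phi_a\le3/4$ for all $a\in\mathcal Y^q$. By Lemma 3.4,

$$
P(x^t)-P(x_a)<4\Delta\qquad\text{for all }a\in\mathcal Y^q. \tag{4.2}
$$

Suppose that the measured run of Phase II does not halt. Its rounded values form some $a\in\mathcal Y^q$. Because it uses the same $\omega^t$, its output is $x_a$. Lemma 3.1 then contradicts (4.2). Hence the run halts, and Lemma 3.1 shows that its output is an $(\epsilon,\delta)$-KKT point.

It remains to count samples. We have $T=\mathcal O(\epsilon^{-1})$, $q=\mathcal O(\epsilon/\delta)$, $K=\mathcal O(\epsilon^{-1}+\epsilon/\delta)$ and $J=\mathcal O(\log(2/\delta))$.

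- The arrays $\omega^t$ contain $\mathcal O(TJ(\epsilon^{-2}+K))=\mathcal O(J(\epsilon^{-3}+\delta^{-1}))$ samples in total.
- The array $\theta$ contains $\mathcal O(J\delta^{-2})$ samples.
- The pool contains $Nb=\mathcal O(\sqrt T\cdot qm\log(2/\delta)\cdot\epsilon^{-2})$ samples, which is the last term of (4.1).

Each sample is evaluated at most $\mathcal O(T|\mathcal Y|^q)$ times, which gives the bound on evaluations. □

The factor $\epsilon^{-3/2}\delta^{-1}$ is the geometric mean of $\epsilon^{-3}$ and $\delta^{-2}$. For polylogarithmic $m$, the bound (4.1) is therefore $\tilde{\mathcal O}(\epsilon^{-3}+\delta^{-2})$. We next pass to guarantees in expectation, as used in [9].

COROLLARY **4.1.** *Under Assumptions 1.1–1.3, and with unlimited evaluations, a stochastic $(\epsilon,\delta)$-KKT point can be found with $\mathcal O(\log(2/\delta))$ times the number of samples in (4.1). For fixed $m$, a budget of $I$ samples gives expected stationarity residual $\tilde{\mathcal O}(I^{-1/3})$ and expected violation $\tilde{\mathcal O}(I^{-1/2})$ at the same point.*

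*Proof.* Let $\mathcal R(x)$ be the minimum of the distance in (1.2) over $\|\lambda\|\le\rho$, and let $E(x)=\max\{\mathcal R(x)/\epsilon,\|\mathbf c(x)\|/\delta\}$. Run $\mathcal O(\log(2/\delta))$ independent copies of GaM with tolerances $(\epsilon/4,\delta/4)$.

At each output, estimate $\nabla f$ and $\nabla\mathbf c$ to accuracy $\epsilon/(8+8\rho)$, and $\mathbf c$ to accuracy $\delta/8$. We use Lemma 3.2 with $p=1$ and a suitable $J=\mathcal O(\log(2/\delta))$. These estimates determine $E$ within $1/8$. Return the output with the least estimated $E$.

Except with probability $\delta/(4L)$, some output has $E\le1/4$ and all estimates are accurate. The returned point then has $E\le1/2$. Since $\mathcal R\le2L$ and $\|\mathbf c\|\le L$ on $X$, both bounds hold in expectation. For the last claim take $\delta=\epsilon^{3/2}$. □

Now consider the composite problem $\min_{x\in X}f_0(x)+\varphi(\mathbf c(x))$, where $\varphi:\mathbb R^m\to\mathbb R$ is known, convex and $L$-Lipschitz. Define

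$$
\ell_x(z)=\langle\nabla f(x),z-x\rangle+h(z)+\varphi\big(\mathbf c(x)+\nabla\mathbf c(x)^{\mathsf T}(z-x)\big).
$$

Let $x^+$ minimize $\ell_x(z)+\frac12\|z-x\|^2$ over $X$. Then $\|x^+-x\|$ is the prox-linear stationarity measure of [23, 24], with unit step size.

COROLLARY **4.2.** *Under Assumptions 1.1 and 1.2, and with unlimited evaluations, $\tilde{\mathcal O}(\epsilon^{-4}+m\epsilon^{-7/2})$ samples suffice to find, with probability at least $4/5$, a point with $\|x^+-x\|=\mathcal O(\epsilon)$.*

*Proof.* Minimize $f_0(x)+\varphi(y)$ over $X\times\{\|y\|\le L+2\}$ subject to $\mathbf c(x)-y=\mathbf 0$. Assumptions 1.1 and 1.2 hold with a larger constant. Assumption 1.3 holds with $\nu=1$, by the $y$-component alone, because $\langle y-\mathbf c(x),y\rangle\ge0$ on the boundary of the ball.

Apply Theorem 4.1 with $\delta=\epsilon^2$. The resulting $y$ is interior and satisfies $\|y-\mathbf c(x)\|\le\epsilon^2$. Eliminating $\lambda$ from (1.2) gives $w\in\partial\varphi(y)$, $s\in\partial h(x)$ and $n_X\in\mathcal N_X(x)$ with

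$$
\|\nabla f(x)+s+\nabla\mathbf c(x)w+n_X\|\le(1+L)\epsilon .
$$

The optimality of $x^+$ and the subgradient inequalities yield

$$
\|x^+-x\|^2\le\ell_x(x)-\ell_x(x^+)\le(1+L)\epsilon\|x^+-x\|+2L\epsilon^2 ,
$$

which proves the claim. □

### 4.2 Towards polynomially many evaluations

Without guessing, we can still save data by measuring constraint values on reusable pools.

THEOREM **4.2.** *Under Assumptions 1.1–1.3, there is a method that returns an $(\epsilon,\delta)$-KKT point with probability at least $4/5$ and uses $\tilde{\mathcal O}(\epsilon^{-3}+m^{3/2}\epsilon^{-1/2}\delta^{-2})$ samples. It solves $\mathcal O(\epsilon^{-2}+\delta^{-1})$ convex subproblems, and its number of evaluations is polynomial in $m$ and $1/\delta$.*

*Proof.* Perform up to $T$ consecutive runs, each with new samples $\omega^t$, and stop when one halts. By Lemma 3.1 the method succeeds if all runs are accurate. By Lemma 3.2 the derivative estimates fail with probability at most $1/10$. It remains to supply the $a_i$.

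Within a run write $u^i=z^{iK/q}$. Put $\Lambda=1+\log_2q$ and $\alpha=\delta_0/(\Lambda\sqrt m)$. We use levels $j=0,\dots,\log_2q$. Let $a_0$ be an estimate of $\mathbf c(u^0)$, assigned to the top level. For $i\ge1$, let $2^j$ be the largest power of two dividing $i$. Let $a_i$ be $a_{i-2^j}$ plus an estimate of $\mathbf c(u^i)-\mathbf c(u^{i-2^j})$, assigned to level $j$.

Each $a_i$ is a sum of at most $\Lambda$ estimates, so accuracy $\alpha$ in every coordinate of every estimate suffices. Over all runs, level $j$ requires at most $R_j=Tmq/2^j$ scalar means. Each lies in $[-2L,2L]$, and its single-sample estimate has variance at most $L^24^j/q^2$.

Give level $j$ its own pool, with groups of size $b_j=\lceil160L^24^j/(q\alpha)^2\rceil$ and with $R=R_j$, $\beta=1/(10\Lambda)$ in (2.4). A group average is within $\alpha/4$ of the mean with probability at least $9/10$. As options take the multiples $r$ of $\alpha/2$ in $[-3L,3L]$. Let $\phi_r$ indicate that the group average is within $\alpha/2$ of $r$.

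The option nearest to the mean has $\bar\phi_r\ge9/10$, while an option with error greater than $\alpha$ has $\bar\phi_r\le1/10$. Apply Lemma 3.3 to each pool, treating the other pools as outside randomness. All selected values have error at most $\alpha$ with probability at least $9/10$.

The pools contain

$$
\sum_j\tilde{\mathcal O}\big(\sqrt{R_j}\,b_j\big)=\sum_j\tilde{\mathcal O}\Big(\sqrt{Tm}\,(2^j/q)^{3/2}\alpha^{-2}+\sqrt{Tmq}\Big)=\tilde{\mathcal O}\big(m^{3/2}\epsilon^{-1/2}\delta^{-2}\big)
$$

samples. Each selection evaluates every sample of one pool at no more than two points. There are at most $TK$ subproblems. □

**Remark 4.1.** One may instead perform up to $T$ measured runs, all with new samples. By Lemmas 3.1 and 3.2 this succeeds with probability at least $9/10$ after $\tilde{\mathcal O}(\epsilon^{-1}\delta^{-2})$ evaluations. Theorem 5.1 below is therefore sharp up to a logarithm.

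## 5 Lower bounds

PROPOSITION **5.1.** *Let $\delta\le1/8$ and $L\ge2$. A method that finds an $(\epsilon,\delta)$-KKT point with probability at least $4/5$ on all problems satisfying Assumptions 1.1–1.3 needs $\Omega(\delta^{-2})$ samples, even for $n=m=1$.*

*Proof.* Take $X=[-1,1]$, $f=h=0$ and $\mathbf C(x;\xi)=x-\xi$, where $\xi\in\{\pm1\}$ has mean $2\delta$ or $-2\delta$. The assumptions hold, and the two sets of $\delta$-feasible points are disjoint. The two laws of the data must therefore differ by at least $3/5$ in total variation. Each sample contributes at most $20\delta^2$ to their Kullback–Leibler divergence, so Pinsker's inequality gives the claim. □

We now show that the savings of section 4 require repeated use of the samples.

THEOREM **5.1.** *There are absolute constants $c_0>0$ and $L\ge1$ with the following property. Let $\epsilon^2\le\delta\le c_0\epsilon$ and $Q\ge1$. Consider a randomized method that makes at most $Q$ evaluations and at most $c_0\epsilon^{-1}\delta^{-2}$ visits. There is a problem with $m=\mathcal O(\log(Q/\epsilon))$, satisfying Assumptions 1.1–1.3 with $\nu=1$, on which the method finds an $(\epsilon,\delta)$-KKT point with probability at most $1/10$.*

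Taking $Q=c_0\epsilon^{-1}\delta^{-2}$ shows that every method needs $\Omega(\epsilon^{-1}\delta^{-2})$ evaluations with $m=\mathcal O(\log(1/\epsilon))$. A method that evaluates each sample a bounded number of times, as TStoM does, needs that many samples. At $\delta=\epsilon^{3/2}$ this is $\Omega(\epsilon^{-4})$, while GaM uses $\tilde{\mathcal O}(\epsilon^{-3})$.

The hidden directions and the smooth progress indicator below follow ideas of [3, 5]. Here each direction is revealed only after a small offset in the constraint values has been estimated.

### 5.1 The hard instance

Set

$$
R=\lfloor1/\epsilon\rfloor,\quad\gamma=4\delta,\quad\kappa=42\epsilon,\quad\tau=\gamma/\kappa,\quad m=\lceil8\ln(40R^2(Q+1))\rceil,\quad n_0=\lceil12m/\tau^2\rceil .
$$

Then $\epsilon/11\le\tau\le1/4$. For $k\in[R]$, draw $e_k\in\{\pm n_0^{-1/2}\}^{n_0}$ and $u_k\in\{\pm m^{-1/2}\}^m$ independently and uniformly. Call the draw *separated* if $\|u_j-u_k\|>1$ for all $j\ne k$. By Hoeffding's inequality this fails with probability at most $R^2e^{-m/8}\le1/40$.

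A sample is $\xi=(\xi_1,\dots,\xi_R)$, where $\xi_k\in\{\pm m^{-1/2}\}^m$ has mean $\gamma u_k$ and all coordinates are independent. We fix three smooth functions:

- $\chi:\mathbb R^m\to[0,1]$ is radial with a fixed profile. It equals one on the ball of radius $1/4$, vanishes outside the ball of radius $1/2$, and has $\|\nabla\chi\|\le5$.
- $\Psi:\mathbb R\to[-1,1]$ satisfies $\Psi(r)=r$ for $|r|\le1/2$ and $\Psi(r)=0$ for $|r|\ge1$.
- $\Gamma:[0,\infty)\to[0,1]$ is nonincreasing, with $\Gamma(0)=1$ and $\Gamma=0$ on $[1/2,\infty)$.

The variable is $x=(x_1,\dots,x_R,v,y)$, with $x_k\in\mathbb R^{n_0}$ and $v,y\in\mathbb R^m$. The starting point is zero. Write $z_k=\langle e_k,x_k\rangle$ and $S_k=\sum_{j\le k}(1-z_j)_+^2$, with $S_0=0$. Define

$$
\begin{aligned}
X&=\{x:\ \|x_k\|\le2\ \text{for all }k,\ \ \|y-\kappa v\|\le1\},\qquad h(x)=\|y\|,\\
F(x;\xi)=f(x)&=4\epsilon\sum_{k=1}^R\Big[\big(1-\chi(v/\tau-u_k)\big)\,\tau\Psi(z_k/\tau)-z_k\Big],\\
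\mathbf C(x;\xi)&=y-\kappa v+W(z;\xi),\qquad W(z;\xi)=\sum_{k=1}^R\big(\Gamma(S_{k-1})-\Gamma(S_k)\big)\xi_k .
\end{aligned}
$$

LEMMA **5.1.** *For small $c_0$ and a separated draw, this problem is feasible and satisfies Assumptions 1.1–1.3 with an absolute $L$ and $\nu=1$. Moreover $\|\nabla_vf\|\le20\epsilon$ and $\|\nabla_{x_k}\mathbf c\|\le\epsilon$.*

*Proof.* The point with all $x_k=0$, $v=0$ and $y=-\gamma u_1$ is feasible.

The functions $\chi(v/\tau-u_k)$ have disjoint supports. This gives $\|\nabla_vf\|\le20\epsilon$ and $\|\nabla^2f\|_{\rm op}=\mathcal O(\epsilon/\tau)=\mathcal O(1)$. On $X$ we also have $|f|\le9$ and $\|\nabla f\|=\mathcal O(\epsilon\sqrt R)$.

The weights in $W$ are nonnegative and sum to at most one. Hence $\|\mathbf C\|\le2$ on $X$ and $\|\mathbb EW\|\le\gamma$. To bound derivatives, put $r_j=(1-z_j)_+$ and regard $W$ as a function $\Phi$ of the variables $r_j^2$. Then

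$$
\partial_j\Phi=-\Gamma'(S_j)\xi_j+\sum_{k>j}\big(\Gamma'(S_{k-1})-\Gamma'(S_k)\big)\xi_k .
$$

The derivative $\partial_i\partial_j\Phi$ is the same expression with $\Gamma''$ in place of $\Gamma'$ and $\max\{i,j\}$ in place of $j$. Since $S_k$ is nondecreasing and $\Gamma',\Gamma''$ have bounded variation, both have norm at most an absolute constant $C_\Gamma$. They vanish unless their indices lie in $\{j:S_j<1/2\}$, and $\sum r_j^2<1/2$ over that set.

The Jacobian of $W$ with respect to $z$ has rows $-2r_j\partial_j\Phi$, so its Frobenius norm is at most $2C_\Gamma$. Its derivative along a direction $\dot r$ has rows

$$
-2\dot r_j\partial_j\Phi-4r_j\sum_ir_i\dot r_i\,\partial_i\partial_j\Phi,
$$

and Frobenius norm at most $4C_\Gamma\|\dot r\|$. The maps $x\mapsto z\mapsto r$ are 1-Lipschitz, so Assumptions 1.1 and 1.2 follow. The same calculation with $\gamma u_k$ in place of $\xi_k$ gives $\|\nabla_{x_k}\mathbf c\|\le2C_\Gamma\gamma\le\epsilon$.

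Finally, let $n_X\in\mathcal N_X(x)$. The $y$-component of $\nabla\mathbf c\,\mathbf c+n_X$ is $\mathbf c+\mu(y-\kappa v)$ with $\mu\ge0$. Either $\mu=0$, or $\|y-\kappa v\|=1$ and $\langle\mathbf c,y-\kappa v\rangle\ge1-\gamma>0$. In both cases its norm is at least $\|\mathbf c\|$. □

LEMMA **5.2.** *Under the conditions of Lemma 5.1, every $(\epsilon,\delta)$-KKT point has $z_k\ge1$ for all $k\in[R]$.*

*Proof.* Since $\|y-\kappa v\|\le\gamma+\delta<1$, normal vectors have no $v$- or $y$-component. The $v$-component of (1.2) gives $\|\nabla_vf+\kappa\lambda\|\le\epsilon$, so $\|\lambda\|\le1/2$. The $y$-component then shows that some subgradient of $\|y\|$ has norm less than one. Thus $y=0$.

By Lemma 5.1, the $x_k$-component gives

$$
\|(\partial f/\partial z_k)\,e_k+\mu_kx_k\|\le2\epsilon,
$$

where $\mu_k\ge0$, and $\mu_k=0$ unless $\|x_k\|=2$. If $\partial f/\partial z_k=-4\epsilon$, this forces $\|x_k\|=2$ and an angle of at most $\pi/6$ between $x_k$ and $e_k$. Therefore

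$$
\partial f/\partial z_k=-4\epsilon\quad\Longrightarrow\quad z_k\ge\sqrt3 . \tag{5.1}
$$

Suppose that $k$ is the first index with $z_k<1$. By (5.1), $|z_k|<\tau\le1/4$. Hence $S_{k-1}=0$ and $S_k>1/2$, which gives $\mathbf c(x)=\gamma u_k-\kappa v$. The bound $\|\mathbf c(x)\|\le\gamma/4$ now means $\|v/\tau-u_k\|\le1/4$. So $\chi(v/\tau-u_k)=1$ and $\partial f/\partial z_k=-4\epsilon$. This contradicts (5.1). □

### 5.2 Counting visits

*Proof of Theorem 5.1.* Treat the output as one more point proposed by the method. Say that a point *touches* $k$ if $|z_k|\ge\tau/2$ or $\|v/\tau-u_k\|\le1/2$.

Near a point that does not touch $k$, the $k$th term of $f$ vanishes and $\Gamma(S_j)=0$ for all $j\ge k$. An evaluation there can be answered without $e_k$, without $u_k$, and without the components $\xi_j$ for $j>k$.

Define the *level* of an evaluation as the least $k$ touched neither by its point nor by any earlier point, or $R+1$ if there is none. Levels are nondecreasing in time. Until $k$ is touched, only evaluations at level $k$ involve the component $\xi_k$. Let $N_k$ be the number of distinct samples evaluated at level $k$, and let $N_0=\lfloor1/(8\gamma^2)\rfloor$. We claim that

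$$
\mathbb P(k\text{ is touched and }N_k\le N_0)\le\sqrt{3(Q+1)}\,e^{-m/8}. \tag{5.2}
$$

Condition on the randomness of the method and on $e_j$, $u_j$ and all sample components $\xi^i_j$ with $j\ne k$. Simulate the method, answering as if $k$ were never touched. When a sample is first evaluated at level $k$, take its $k$th component from a list $\zeta=(\zeta_1,\dots,\zeta_{N_0})$ of independent copies of $\xi_k$. Stop if more entries are needed.

The simulation proposes at most $Q+1$ points, and they are functions of $\zeta$ alone. Given $u_k$, the $k$th components of the samples are i.i.d., so they may be assigned in order of first use. On the event in (5.2), the simulation then agrees with the real execution up to and including the first point that touches $k$. It suffices to bound the probability that a simulated point touches $k$.

Under a reference law, let $\zeta$ be uniform and independent of $(e_k,u_k)$. For a fixed point of $X$, Hoeffding's inequality gives

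$$
\mathbb P(|z_k|\ge\tau/2)\le2e^{-n_0\tau^2/32}\le2e^{-3m/8}.
$$

The condition $\|v/\tau-u_k\|\le1/2$ implies $\langle v/\|v\|,u_k\rangle\ge\sqrt3/2$, which has probability at most $e^{-3m/8}$. So the reference probability of a touch is at most $3(Q+1)e^{-3m/8}$. Under the reference law, the density of the true law has second moment $(1+\gamma^2)^{mN_0}\le e^{m/8}$. The Cauchy–Schwarz inequality proves (5.2).

The evaluations at level $k$ are consecutive and include at least $N_k-1$ changes of sample index. If all $N_k>N_0$, the method makes at least $RN_0$ visits. For small $c_0$ this exceeds $c_0\epsilon^{-1}\delta^{-2}$, so some $N_k\le N_0$.

By Lemma 5.2, a successful output on a separated draw touches every $k$. By (5.2), the probability of a separated draw together with success is at most

$$
R\sqrt{3(Q+1)}\,e^{-m/8}\le\sqrt3/40 .
$$

Separated draws have probability at least $39/40$. On one of them the success probability is at most $\sqrt3/39<1/10$. □

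## 6 Conclusion

Under the assumptions used for TStoM and with few constraints, $I$ samples suffice for stationarity $\tilde{\mathcal O}(I^{-1/3})$ together with violation $\tilde{\mathcal O}(I^{-1/2})$. The second rate is optimal up to logarithms. Already with logarithmically many constraints, no method that evaluates each sample a bounded number of times attains this pair.

We have not proved that the term $\epsilon^{-3}$ or the dependence on $m$ in (4.1) is necessary when evaluations are unlimited. We also do not know whether (4.1) can be attained with polynomially many evaluations. At $\delta=\epsilon^2$, Theorems 4.1 and 4.2 leave a gap between $\epsilon^{-4}$ and $\epsilon^{-9/2}$ for such methods.
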